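# Equivalence up to Constants of Tikhonov Regularization and Truncated, Underrelaxed Kaczmarz Iteration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fleming and Santos showed that a truncated symmetric iteration solves a regularized least-squares problem. We prove a quantitative counterpart for the Kaczmarz method, which is not symmetric. Let $A$ be an $m\times n$ matrix of any rank with rows of norm at most one. Let $\alpha>0$, and let $\ell$ be the largest diagonal entry of $A(A^tA+\alpha I)^{-1}A^t$. After one random shuffle of the rows, $O(1+\alpha^{-1}(1+\ell\|A\|^2)\log^2(m+n))$ suitably underrelaxed sweeps reproduce the Tikhonov solution to within an absolute constant times its Hanke–Raus error estimate. This holds with high probability, for all right-hand sides at once. For some matrices no ordering improves the term $\ell\|A\|^2/\alpha$. For a fixed relaxation parameter and singular values $\sigma_j\downarrow0$, the equivalence is uniform over all matrices, orderings and truncation indices exactly when $\sum\sigma_j^2/j<\infty$.

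## 1. INTRODUCTION

Discretizing an integral equation of the first kind gives an ill-conditioned system

$$Ax=b,\tag{1.1}$$

with a real $m\times n$ matrix $A\neq0$ and noisy data $b$. We make no assumption on the rank of $A$. Tikhonov's method stabilizes (1.1) by taking the minimizer $x_\alpha$ of

$$\|Ax-b\|^2+\alpha\|x\|^2,\qquad\alpha>0.\tag{1.2}$$

All vector norms are Euclidean and all matrix norms are spectral.

In tomography it is common to run instead a few sweeps of the Kaczmarz method, also called ART. Split the rows of $A$ into $p\ge2$ blocks $A_1,\dots,A_p$, and split $b$ in the same way. Single rows give the classical method. We assume throughout that $\|A_i\|\le1$ and $0<\omega\le1$. One sweep is

$$x\leftarrow x+\omega A_i^t(b_i-A_ix),\qquad i=1,\dots,p,\tag{1.3}$$

and $x^k$ denotes the result of $k$ sweeps from $x^0=0$.

Fleming [4] proved, for matrices of full rank, that truncated iterations of Landweber type minimize functionals like (1.2) with suitably weighted norms. Santos [17] removed the rank assumption. He treated convergent iterations $x\leftarrow x+MA^tP^{-1}(b-Ax)$, and his passage from iteration to regularization requires $M$ and $P$ to be symmetric positive definite. There is a related identity for symmetrized Kaczmarz cycles [12].

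The sweep (1.3) corresponds to a triangular $P$, and exact equivalence can then fail. The error matrix $(I+QA^tP^{-1}A)^{-1}$ of a regularized problem with positive definite weights $P,Q$ has positive eigenvalues. But for $\omega=1$ and three unit rows in the plane at angles $0,\pi/3,2\pi/3$, the error matrix of a sweep has the eigenvalue $-1/8$.

What matters in practice is whether truncation does the work of regularization, and at what cost. To measure this, put

$$\alpha=\frac1{k\omega},\qquad \rho(b)=\frac{\|b-Ax_\alpha\|}{\sqrt\alpha},\qquad \gamma_k=\sup_{b\ne0}\frac{\|x^k-x_\alpha\|}{\rho(b)}.\tag{1.4}$$

The number $\rho(b)$ is a residual error estimate of the type introduced by Hanke and Raus [6]. If $b=Ax^\dagger+e$ and $x^\dagger=(A^tA)^\nu w$ with $0\le\nu\le\frac12$, the singular value decomposition bounds both $\rho(b)$ and $\|x_\alpha-x^\dagger\|$ by $\alpha^\nu\|w\|+\|e\|/\sqrt\alpha$. Hence

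$$\|x^k-x^\dagger\|\le(1+\gamma_k)\left(\alpha^\nu\|w\|+\|e\|/\sqrt\alpha\right),\tag{1.5}$$

which is the usual order-optimal estimate. Conversely, an estimate of this form for $\nu=\frac12$, applied to $x^\dagger=x_\alpha$, bounds $\gamma_k$. We therefore call the two methods *equivalent up to constants* when $\gamma_k$ stays bounded.

Noise propagation in ART was studied by Elfving, Hansen and Nikazad [3]. The closest earlier work is that of Kindermann and Leitão [10], who obtained regularization rates for a fixed block system under restrictions on the step size. Rosasco and Villa [16] treated cyclic sweeps with $\omega=O(1/m)$. The results of [9, 11] draw a fresh random row at every step. Convergence to an exact solution is estimated in [14, 15, 20, 22]. The speed of ART, however, comes from taking $\omega\|A\|^2$ large, and it is known to depend heavily on the ordering [7]. We know of no earlier comparison of a fixed, repeated sweep with (1.2) that has absolute constants in this regime.

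Our results use the quantities

$$\ell(\alpha)=\max_i\|A_i(A^tA+\alpha I)^{-1}A_i^t\|<1,\qquad\Lambda=\log(n+p)>1.\tag{1.6}$$

The first is small when no single block has much influence on the regularized fit. We prove the following.

- Suppose the blocks are shuffled once, and $\omega\Lambda^2+\ell(\alpha)\Lambda$ is below an absolute constant. Put $\kappa=\omega\|A\|^2\ell(\alpha)$. Then $\gamma_k=O(1+\sqrt{\kappa\Lambda})$ with high probability. If $\omega\Lambda^2+(\ell(\alpha)+\kappa)\Lambda\to0$ and $k\to\infty$, then $x^k$ is within $o(\rho(b))$ of the exact solution of one of Santos's regularized problems.
- For every $A$ and $\alpha$, about $1+\Lambda^2(1+\|A\|^2\ell(\alpha))/\alpha$ shuffled sweeps, with $\omega=1/(k\alpha)$, give equivalence with an absolute constant. Landweber's method needs of the order of $\|A\|^2/\alpha$ steps of comparable cost to reach the same $\alpha$. There are matrices for which no ordering improves the factor $\ell(\alpha)$.
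- For arbitrary orderings, $\gamma_k$ is bounded in terms of $\omega\sum\sigma_j^2/j$, where the $\sigma_j$ are the singular values. No weaker condition on the singular values gives a uniform bound.

The first two results require underrelaxation by at least a factor of order $\Lambda^2$, so they do not cover $\omega=1$. We claim no optimal rates for $\nu>\frac12$.

Section 2 contains estimates for one sweep and a way of passing to many sweeps. The equivalence theorems and their converses are in Section 3.

## 2. PRELIMINARY RESULTS

The letters $c$ and $C$ denote positive absolute constants, and $C$ may change from line to line. Inequalities between symmetric matrices refer to the semidefinite order.

In this section and in all proofs we replace $(A,b)$ by $(\sqrt\omega A,\sqrt\omega\,b)$. The relaxation factor in (1.3) then becomes one, and

$$\|A_i\|^2\le\omega,\qquad\alpha=1/k\le1.$$

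The quantities $x^k$, $x_\alpha$, $\rho(b)$, $\gamma_k$ and $\ell$ are unchanged. Define

$$S_0=I,\qquad S_i=(I-A_i^tA_i)S_{i-1},\qquad G=S_p.$$

These matrices are contractions. The sweep is the stationary iteration $x^{k+1}=Gx^k+Rb$, where $RA=I-G$. Thus $x^k=R_kb$, with

$$R_k=\sum_{j<k}G^jR,\qquad R_kA=I-G^k.$$

Reversing the order of the blocks replaces $G$ by $G^t$.

**LEMMA 2.1.** *The following statements hold for every ordering.*

(a) *$\|R_k\|\le\sqrt k$, and $R_k=A^tD_k$ with $\|D_k\|\le2k$.*

(b) *If $A_{[q]}$ consists of the first $q$ blocks, then*

$$(2-\omega)\sum_{i\le q}\|A_iS_{i-1}x\|^2\le\|x\|^2-\|S_qx\|^2,\tag{2.1}$$

$$\|(I-S_q)x\|\le\|A_{[q]}x\|,\qquad\sum_{i\le q}\|A_iS_{i-1}x\|^2\le4\|A_{[q]}x\|^2.\tag{2.2}$$

(c) *$\big|\gamma_k-\sqrt k\,\|G^kA^t\|\big|\le1$.*

*Proof.* We use the classical energy estimate. A step $x'=x+A_i^td$, with $d=b_i-A_ix$, satisfies

$$\|x'\|^2-\|x\|^2\le2d^tb_i-(2-\omega)\|d\|^2\le\|b_i\|^2-\|d-b_i\|^2.\tag{2.3}$$

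Let $d^{(j)}$ collect the vectors $d$ of sweep $j$. Summation gives

$$\|x^k\|^2+\sum_{j\le k}\|d^{(j)}-b\|^2\le k\|b\|^2.$$

Since $x^k=A^t\sum_jd^{(j)}$, this proves (a).

The first inequality in (2.3), with $b=0$, gives (2.1). With $b=Ax$ and starting vector zero, step $i$ produces $(I-S_i)x$ and has $d=A_iS_{i-1}x$. Summing (2.3) over $q$ steps gives (2.2).

For (c), let $r=b-Ax_\alpha=\alpha(AA^t+\alpha I)^{-1}b$. This vector ranges over all of $\mathbb R^m$. We have $x_\alpha=kA^tr$ and $\rho(b)=\sqrt k\|r\|$. From $b=Ax_\alpha+r$ we get

$$x^k-x_\alpha=R_kr-kG^kA^tr.\tag{2.4}$$

Now use (a). ∎

We next compare part of a shuffled sweep with a symmetric iteration. For $0<\tau\le1$ put

$$H=A^tA,\qquad K=H+\alpha I,\qquad Z=I-H/p,\qquad V_\tau=\big(I+(\tau K)^{-1}\big)^{-1}.$$

These matrices commute, $0\le Z\le I$, and $0<V_\tau\le I$. Moreover $V_\tau$ increases with both $\tau$ and $\alpha$.

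We shall use the matrix Freedman inequality [21, Corollary 1.3]. Let $X_i$ be $n\times n$ martingale differences with $\|X_i\|\le B$, and let $\mathbb E_{i-1}$ be the expectation given the past. The *variation* at time $j$ is the larger of the norms of $\sum_{i\le j}\mathbb E_{i-1}X_iX_i^t$ and $\sum_{i\le j}\mathbb E_{i-1}X_i^tX_i$. The probability that, for some $j$, the variation is at most $v$ and $\|\sum_{i\le j}X_i\|\ge u$ is at most

$$2n\exp\left(-\frac{u^2}{2v+2Bu/3}\right).$$

In particular, outside an event of probability $(n+p)^{-6}$,

$$\Big\|\sum_{i\le j}X_i\Big\|\le C\big(\sqrt{v\Lambda}+B\Lambda\big)\quad\text{whenever the variation at time }j\text{ is at most }v.\tag{2.5}$$

Concentration of products of independent matrices is studied in [8]. Here the factors are dependent, and we need an estimate with a weight on each side.

**LEMMA 2.2.** *Order the blocks uniformly at random. Let $1\le q\le2p/3$, $\tau=q/p$ and $\theta=\omega+\ell(\alpha)/\tau$. If $\theta\Lambda\le c$, then with probability at least $1-(n+p)^{-4}$,*

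$$\|V_\tau^{-1/2}(S_q-Z^q)V_\tau^{-1/2}\|\le C\sqrt{\theta\Lambda}.\tag{2.6}$$

*The same holds for the product of the factors in any given $q$ consecutive positions.*

*Proof.* All these products have the same distribution, so we consider $S_q$. Write $V=V_\tau$ and $\ell=\ell(\alpha)$, and let $A_i$ be the block in position $i$. Note that $\|A_iV^{-1/2}\|^2\le\theta$. We apply (2.5) three times.

*Step 1: the blocks not yet used.* For $i\le q+1$ let

$$H_i=p\,\mathbb E_{i-1}A_i^tA_i=\frac p{p-i+1}\big(H-A_{[i-1]}^tA_{[i-1]}\big).$$

As in scalar sampling without replacement [18], this is a martingale. Indeed $H_1=H$ and

$$H_{i+1}-H_i=\frac p{p-i}\big(\mathbb E_{i-1}A_i^tA_i-A_i^tA_i\big).$$

Let $\mathcal E_i$ be the event that $\|K^{-1/2}(H_j-H)K^{-1/2}\|\le\tau/2$ for all $j\le i$. It is determined by the first $i-1$ blocks. On $\mathcal E_i$,

$$\tfrac12K\le H_i+\alpha I\le2K,\qquad A_{[i-1]}^tA_{[i-1]}=\tfrac{i-1}pH+\tfrac{p-i+1}p(H-H_i)\le2\tau K.\tag{2.7}$$

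The differences $1_{\mathcal E_i}K^{-1/2}(H_{i+1}-H_i)K^{-1/2}$, $i\le q$, have norm at most $3\ell$ and variation at most $18\tau\ell$. By (2.5) their partial sums are bounded by $C\tau\sqrt{\theta\Lambda}$, which is at most $\tau/2$ for small $c$. By induction on $i$, the event $\mathcal E_{q+1}$ occurs, and

$$\|K^{-1/2}(H_i-H)K^{-1/2}\|\le C\tau\sqrt{\theta\Lambda},\qquad i\le q+1.\tag{2.8}$$

*Step 2: the expected dissipation.* For every matrix $F$,

$$\|FV^{-1/2}\|^2\le\|F\|^2+\|F(\tau K)^{-1/2}\|^2.\tag{2.9}$$

With (2.2) and (2.7), this gives $\|(I-S_{i-1})V^{-1/2}\|\le C$ on $\mathcal E_i$. Put $W_i=V^{-1/2}S_{i-1}^tA_i^t$. On $\mathcal E_i$, whichever block comes next,

$$\|W_i\|\le\|A_iV^{-1/2}\|+C\|A_i\|\le C\sqrt\theta.$$

Now apply (2.9) to the matrix with block rows $A_iS_{i-1}$. By (2.1), (2.2) and (2.7), we have $\|\sum_{i\le q}W_iW_i^t\|\le C_1$ on $\mathcal E_{q+1}$, with $C_1$ absolute.

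Let $P_j=\sum_{i\le j}1_{\mathcal E_i}\mathbb E_{i-1}W_iW_i^t$. The differences $1_{\mathcal E_i}(W_iW_i^t-\mathbb E_{i-1}W_iW_i^t)$ have norm at most $C\theta$, and their variation at time $j$ is at most $C\theta\|P_j\|$. Suppose there is a first $j$ with $\|P_j\|>C_1+1$. Then $\|P_j\|\le C_1+2$, so the variation is at most $C\theta$, while the partial sum has norm greater than one. For small $c$ this contradicts (2.5). Hence $\|P_q\|\le C_1+1$.

We have $\mathbb E_{i-1}W_iW_i^t=p^{-1}V^{-1/2}S_{i-1}^tH_iS_{i-1}V^{-1/2}$ and $\tau\alpha\|V^{-1}\|\le2$. Therefore (2.7) yields

$$\frac1p\sum_{i\le q}V^{-1/2}S_{i-1}^tKS_{i-1}V^{-1/2}\le CI.\tag{2.10}$$

*Step 3: the product.* The matrix $p^{-1}\sum_{j<q}Z^{2j}K$ is at most $\tau K$. By summing a geometric series, it is also at most $(1+\tau\alpha)I\le2I$. Thus

$$\frac1p\sum_{i\le q}V^{-1/2}Z^{q-i}KZ^{q-i}V^{-1/2}\le3I.\tag{2.11}$$

Put $U_i=V^{-1/2}Z^{q-i}A_i^t$. Then $\|U_i\|^2\le\theta$ and $\sum_i1_{\mathcal E_i}\mathbb E_{i-1}U_iU_i^t\le6I$. The recursion $S_i=ZS_{i-1}+(H/p-A_i^tA_i)S_{i-1}$ gives

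$$V^{-1/2}(S_q-Z^q)V^{-1/2}=\sum_{i\le q}\big(\mathbb E_{i-1}U_iW_i^t-U_iW_i^t\big)+\frac1p\sum_{i\le q}V^{-1/2}Z^{q-i}(H-H_i)S_{i-1}V^{-1/2}.$$

Multiplied by $1_{\mathcal E_i}$, the terms of the first sum are martingale differences of norm at most $C\theta$. Their variation is at most $C\theta\max(6,\|P_q\|)\le C\theta$. So (2.5) bounds the first sum by $C\sqrt{\theta\Lambda}$. The second sum has the same bound, by the Cauchy–Schwarz inequality, (2.8), (2.10) and (2.11).

The three exceptional events have total probability at most $(n+p)^{-4}$. ∎

From now on $V=V_1$ and $Y=Z^p$. For $0\le h\le p$ we have $1-h\le(1-h/p)^p\le(1+h)^{-1}$. Hence

$$0\le Y\le(I+H)^{-1},\qquad\tfrac12(I-Y)\le V\le I-Y+\alpha I.\tag{2.12}$$

All sweeps use the same ordering, so no fresh randomness is available after the first. The next lemma makes it unnecessary. Its proof is a contour argument of the kind used for powers of iteration matrices in [13].

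**LEMMA 2.3.** *Let $G-Y=V^{1/2}EV^{1/2}$ with $\|E\|\le\frac18$. Then for $0\le j\le k$,*

$$\|(G^j-Y^j)V^{1/2}\|\le\frac{C\|E\|}{\sqrt{j+1}},\qquad\|G^jV^{1/2}\|\le\frac C{\sqrt{j+1}}.\tag{2.13}$$

*Proof.* The case $j=0$ is trivial. Let $\Delta$ be the triangle with vertices $1$ and $(-1\pm\mathrm i)/2$. It contains the disc of radius $\frac14$ about the origin. By convexity it contains the disc of radius $(1-y)/4$ about each $y\in[0,1]$. Let $\Gamma$ be the boundary of $(1+1/j)\Delta$. For $z$ on or outside $\Gamma$,

$$|z-y|\ge\tfrac14(1-y+1/j),\qquad0\le y\le1.$$

Put $F=(zI-Y)^{-1}$. Since $\alpha\le1/j$, (2.12) gives $\|VF\|\le4$ and $\|V^{1/2}F\|\le4\sqrt j$. Consequently $zI-G$ is invertible, and

$$\big[(zI-G)^{-1}-F\big]V^{1/2}=FV^{1/2}E\,(I-VFE)^{-1}VF.$$

The right side has norm at most $32\sqrt j\,\|E\|$.

On the boundary of $\Delta$ we have $|z|\le1-c|1-z|$, so $\int_\Gamma|z|^j|dz|\le C/j$. Cauchy's formula now gives the first estimate. The second follows from it, because

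$$\|Y^jV^{1/2}\|^2\le\max_{0\le y\le1}y^{2j}(1-y+\alpha)\le2/j.\qquad∎$$

## 3. EQUIVALENCE OF SOLUTIONS

The statements in this section refer to the original matrix of (1.1), with $\|A_i\|\le1$ and $0<\omega\le1$. The proofs use the scaling of Section 2.

Let $z^k$ be the result of $kp$ Landweber steps $z\leftarrow z+(\omega/p)A^t(b-Az)$ from zero. For $\omega<1$, it follows from [17, Theorem 3.2 and Example] that $z^k$ is the exact solution of

$$\text{minimize }\ \|Ax-b\|^2+x^tQ^{-1}x,\qquad Q=\varphi(A^tA),\quad\varphi(h)=\frac{(1-\omega h/p)^{-kp}-1}h,\tag{3.1}$$

where we set $\varphi(0)=k\omega$.

**THEOREM 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $k_0\ge1$ be an integer, $\ell=\ell(1/(k_0\omega))$ and $\kappa=\omega\|A\|^2\ell$. Assume that*

$$\eta:=\omega\Lambda^2+\ell\Lambda\le c.$$

*Choose one ordering of the blocks uniformly at random and use it in every sweep. With probability at least $1-(n+p)^{-2}$, the following hold for all $1\le k\le k_0$, all $b$ and all $x$, with $\alpha=1/(k\omega)$:*

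$$\|x^k-z^k\|\le\big(k^{-1/2}+C\eta^{1/4}+C\sqrt{\kappa\Lambda}\big)\rho(b),\tag{3.2}$$

$$\|G^kx\|^2\le C\Big(\alpha\,x^t(A^tA+\alpha I)^{-1}x+\frac{\ell\Lambda}k\|x\|^2\Big),\tag{3.3}$$

$$\gamma_k\le C\big(1+\sqrt{\kappa\Lambda}\big).\tag{3.4}$$

*Proof.* Let $\lambda=\|H\|$. Then $\lambda\le p$ and $\kappa=\lambda\ell$. Set

$$\tau=\max\{\min(1,1/\lambda),\ \ell\Lambda/c\},\qquad\varepsilon^2=\omega\Lambda^2+\ell\Lambda/\tau.$$

We have $1/p\le\tau\le1$, $\varepsilon^2\le\min(2c,\eta+\kappa\Lambda)$ and $\tau\lambda\le1+\kappa\Lambda/c$. Hence

$$\varepsilon^2(1+\tau\lambda)\le2\eta+4\kappa\Lambda.\tag{3.5}$$

*Step 1: choice of the event.* Start from $p$ and halve repeatedly, rounding up, until the result is at most $\tau p$. Halve at least once. This produces integers $0=p_0<p_1<\dots<p_J=p$ with $\tau p/2\le p_1\le\tau p$ and $p_{j-1}=\lceil p_j/2\rceil$ for $j\ge2$. Put

$$q_j=p_j-p_{j-1},\qquad\tau_j=q_j/p,\qquad s_j=(p_1+p_j)/p.$$

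Then $q_j\le2p/3$ and

$$s_j=s_{j-1}+\tau_j,\qquad\tau_j\le s_{j-1}\le4\tau_j,\qquad s_0\le\tau,\qquad s_J\ge1.\tag{3.6}$$

Since $p_j\ge\frac32p_{j-1}$, we also have $J\le C\Lambda$ and $\sum_j1/\tau_j\le C/\tau$.

Let $G_j$ be the product of the factors in positions $p_{j-1}+1,\dots,p_j$. Apply Lemma 2.2, with $\alpha=1/k_0$, to each $G_j$. Apply it also to the two halves of the sweep, of lengths $q'=\lfloor p/2\rfloor$ and $q''=\lceil p/2\rceil$. For small $c$ its hypothesis is met, and all the conclusions hold with probability at least $1-(n+p)^{-2}$. They persist when $\alpha$ is increased to $1/k$, because the weights increase and commute. The rest of the proof is deterministic.

We thus have

$$\delta_j:=\|V_{\tau_j}^{-1/2}(G_j-Z^{q_j})V_{\tau_j}^{-1/2}\|,\qquad\sum_j\delta_j^2\le C\varepsilon^2\le1.\tag{3.7}$$

The two halves give

$$G=(Z^{q''}+V^{1/2}E''V^{1/2})(Z^{q'}+V^{1/2}E'V^{1/2}),\qquad\|E'\|,\|E''\|\le C\sqrt\eta.$$

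Multiplying out, we obtain

$$G-Y=V^{1/2}EV^{1/2},\qquad\|E\|\le C\sqrt\eta\le\tfrac18.\tag{3.8}$$

So Lemma 2.3 applies.

*Step 2: the first sweep.* Estimate (3.8) is too weak for components that belong to large eigenvalues of $H$. We improve it by following the first sweep in the norms

$$|x|_s^2=x^t(K^{-1}+sI)x.$$

Let $h$ be an eigenvalue of $H$ and $g=h+\alpha$. Then $(1-h/p)^{2q_j}\le e^{2\alpha\tau_j}(1+\tau_jg)^{-2}$, and by (3.6),

$$\frac{g^{-1}+s_j}{(1+\tau_jg)^2}\le\frac1g+\frac{s_{j-1}}{1+\tau_jg}\le\frac1g+s_{j-1}-\tau_j\frac{\tau_jg}{1+\tau_jg}.$$

Therefore, for every vector $u$,

$$|Z^{q_j}u|_{s_j}^2\le e^{2\alpha\tau_j}\big(|u|_{s_{j-1}}^2-\tau_ju^tV_{\tau_j}u\big).\tag{3.9}$$

Let $u_0=x$ and $u_j=G_ju_{j-1}=Z^{q_j}u_{j-1}+e_j$. Put $a_j=\sqrt{\tau_j}\,\|V_{\tau_j}^{1/2}u_{j-1}\|$. We have $\tau_jV_{\tau_j}^{-1}=K^{-1}+\tau_jI$ and $s_j\le5\tau_j$, so (3.7) gives

$$|e_j|_{s_j}\le\sqrt5\,\delta_ja_j.$$

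Combine this with (3.9) and the inequality $(\sqrt X+\sqrt5\,\delta a)^2\le(1+10\delta^2)(X+a^2/2)$. The result is

$$|u_j|_{s_j}^2\le e^{2\alpha\tau_j+10\delta_j^2}\big(|u_{j-1}|_{s_{j-1}}^2-\tfrac12a_j^2\big).$$

The product of the exponential factors is bounded by an absolute constant. Hence $\sum_ja_j^2\le C|x|_\tau^2$.

Now $(G-Y)x=\sum_jZ^{p-p_j}e_j$ and $\|V^{-1/2}u\|=|u|_1\le|u|_{s_J}$. Using (3.9) to propagate each $e_j$, we find

$$\|V^{-1/2}(G-Y)x\|\le C\sum_j\delta_ja_j\le C\varepsilon|x|_\tau.\tag{3.10}$$

*Step 3: exact data.* Write

$$G^k-Y^k=G^{k-1}(G-Y)+(G^{k-1}-Y^{k-1})Y.$$

By (2.12), $\|V^{-1/2}Yx\|^2\le2x^tK^{-1}x$. Also $\sqrt\eta\le\varepsilon$. So (2.13), (3.8) and (3.10) give

$$\|(G^k-Y^k)x\|\le C\varepsilon k^{-1/2}|x|_\tau.\tag{3.11}$$

We have $Y^{2k}\le(I+kH)^{-1}=\alpha K^{-1}$ and $\tau I\le2K^{-1}+(\ell\Lambda/c)I$. Thus (3.11) implies (3.3). Taking $x=A^tr$ in (3.3) gives $k\|G^kA^t\|^2\le C(1+\kappa\Lambda)$, and (3.4) follows from Lemma 2.1(c).

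*Step 4: arbitrary data.* Put $\Psi=p^{-1}\sum_{i<p}Z^i$, $\Phi=\sum_{j<k}Y^j$ and $\bar R=\Psi A^t$. Then $z^k=\Phi\bar Rb$, $H\Psi=I-Y$ and $Y\le\Psi\le I$.

The $i$th block of $R^tx$ is $A_i(I-A_{i+1}^tA_{i+1})\cdots(I-A_p^tA_p)x$. So (2.1), applied to the reversed sweep, gives $(2-\omega)RR^t\le I-GG^t$. By (3.8),

$$I-GG^t\le I-Y^2+2\|E\|V\le2(I-Y)+2\|E\|V.$$

Using (2.12) and $\omega\le\sqrt\eta$, we deduce

$$RR^t\le I-Y+C\sqrt\eta\,V\le CV.\tag{3.12}$$

Moreover $R\bar R^t=(I-G)\Psi$ and $\bar R\bar R^t=(I-Y)\Psi$. Together with (3.8) and (3.12), these identities give

$$(R-\bar R)(R-\bar R)^t\le(I-Y)(I-\Psi)+C\sqrt\eta\,V\le(I-Y)^2+C\sqrt\eta\,V.$$

Since $0\le\Phi(I-Y)\le I$ and $\Phi^2V\le2kI$, it follows that $\|\Phi(R-\bar R)\|^2\le1+C\sqrt\eta\,k$. By (2.13) and (3.12),

$$\|R_k-\Phi\bar R\|\le\sum_{j<k}\|(G^j-Y^j)V^{1/2}\|\,\|V^{-1/2}R\|+\|\Phi(R-\bar R)\|\le1+C\eta^{1/4}\sqrt k.\tag{3.13}$$

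Subtracting from (2.4) its analogue for $z^k$ gives

$$x^k-z^k=(R_k-\Phi\bar R)r-k(G^k-Y^k)A^tr.$$

Here $|A^tr|_\tau^2\le(1+\tau\lambda)\|r\|^2$ and $\rho(b)=\sqrt k\|r\|$. So (3.2) follows from (3.5), (3.11) and (3.13). ∎

Estimate (3.3) is useful even when $\kappa$ is large. For $b=Ax^\dagger+e$, the error $x^k-x^\dagger$ is $-G^kx^\dagger$ plus a noise term. By Lemma 2.1(a), the noise term has norm at most $\|e\|/\sqrt\alpha$.

We now ask what remains true if the ordering is arbitrary.

**THEOREM 3.2.** (a) *Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, and let $\mu=\omega\sum_j\sigma_j^2/j$. For every ordering and every $k$,*

$$\gamma_k\le1+2(1+2\mu)^{3/2}.$$

(b) *Let $\sigma_1\ge\sigma_2\ge\dots>0$ be an infinite sequence tending to zero, and fix $\omega\in(0,1]$. For every $q$ there are $n>q$, a matrix with singular values $\sigma_1,\dots,\sigma_n$ and rows of norm at most one, and an index $k$, such that with single rows as blocks*

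$$\gamma_k\ge\frac\omega{36}\sum_{j\le q}\frac{\sigma_j^2}j-1.$$

*Consequently, for fixed $\omega$, the numbers $\gamma_k$ are bounded over all $k$, all orderings and all admissible matrices whose singular values form an initial segment of this sequence if and only if $\sum_j\sigma_j^2/j<\infty$.*

Part (a) combines two known ideas. The first is triangular truncation, which Oswald and Zhou [14] applied to Kaczmarz methods. We use it in Matsaev's form [5, Chapter III] and include a short proof. The second is the location of the numerical range of a product of projections [1, 20]. We also use the theorem of Crouzeix and Palencia [2]: for a polynomial $f$, the norm $\|f(G)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on the numerical range of $G$.

*Proof.* (a) Let $L$ be the strictly block lower triangular part of $AA^t$, and let $N=I+L$. The vector $d$ with blocks $A_iS_{i-1}x$ satisfies

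$$Nd=Ax,\qquad(I-G)x=A^td.\tag{3.14}$$

We first show that $\|L\|\le2\mu$. Let $u,v\in\mathbb R^m$ be unit vectors, and let $X$ be the strictly block lower triangular part of $vu^t$. Give block $i$ the weight $(\|u_i\|^2+\|v_i\|^2)/2$. Lay these weights end to end on $[0,1]$ and cut at the multiples of $1/j$. This groups the blocks into at most $2j-1$ consecutive runs, each of which is a single block or has weight at most $1/j$.

The part of $X$ inside the runs has norm at most $1/j$, and the rest has rank at most $2j-2$. So the $(2j-1)$st singular value of $X$ is at most $1/j$, and the $i$th is at most $2/i$ for every $i$. Von Neumann's trace inequality gives $|v^tLu|=|\operatorname{tr}(AA^tX)|\le2\mu$.

Next let $x$ be a complex unit vector and $z=x^*Gx$. By (3.14) and (2.1),

$$|1-z|\le\|N\|\,\|d\|^2\le\|N\|(1-\|Gx\|^2)\le2\|N\|(1-|z|).$$

Since $(1-y)y^k\le1/(ek)$ on $[0,1]$, the Crouzeix–Palencia theorem gives $\|(I-G)G^k\|\le2\|N\|/k$. Applying (3.14) and (2.1) to $G^kx$, we obtain

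$$\|AG^kx\|^2\le\|N\|^2\big(\|G^kx\|^2-\|G^{k+1}x\|^2\big)\le4(1+2\mu)^3/k.$$

The same bound holds for the reversed ordering, that is, for $G^t$. Lemma 2.1(c) completes the proof of (a).

(b) Put $h_j=\omega\sigma_j^2$ and $\mu_q=\sum_{j\le q}h_j/j$. Take $M>q$. Regard vectors in $\mathbb R^{2M}$ as $\mathbb R^2$-valued functions of $\xi\in\{1/M,2/M,\dots,1\}$, with coordinates listed by increasing $\xi$. The vectors

$$d=M^{-1/2}(1,0),\qquad d'=M^{-1/2}(0,1),$$

$$u_{2j-1}=M^{-1/2}(\cos2\pi j\xi,\ \sin2\pi j\xi),\qquad u_{2j}=M^{-1/2}(-\sin2\pi j\xi,\ \cos2\pi j\xi),$$

for $1\le j\le\lceil q/2\rceil$, are orthonormal. Let $B$ have the columns $\sqrt{h_i}\,u_i$, $i\le q$, and let $N_B$ be its matrix $N$. As $M\to\infty$, the rows of $B$ tend to zero, and $d'^{\,t}N_Bd$ is a Riemann sum for a double integral. Since

$$\int_0^1\sin2\pi j\xi\int_0^\xi\cos2\pi j\zeta\,d\zeta\,d\xi=-\int_0^1\cos2\pi j\xi\int_0^\xi\sin2\pi j\zeta\,d\zeta\,d\xi=\frac1{4\pi j},$$

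its limit is $\sum_{i\le q}h_i/(4\pi\lceil i/2\rceil)\ge\mu_q/(4\pi)$. Fix $M$ so that $d'^{\,t}N_Bd\ge\mu_q/13$ and the squared row norms of $B$ are at most $\omega/2$.

Write $N_Bd=By+\beta w$, where $\beta\ge0$ and $w$ is a unit vector orthogonal to the range of $B$. Since $B^td'=0$, we have $\beta\ge\mu_q/13$. Since $B^td=0$,

$$\theta:=\beta w^td=d^tN_Bd=1-\tfrac12\sum_i(BB^t)_{ii}d_i^2\in[\tfrac12,1].$$

Consider $A=[B,\ sw]$ as $s\downarrow0$. Its columns are orthogonal, and $N=N_B+O(s^2)$. The vector $x=(sy,\beta)$ satisfies $Ax=sN_Bd$. By (3.14),

$$(I-G)x=sA^t\big(d+O(s^2)\big)=\frac{\theta s^2}{\beta^2}\,x+O(s^3).$$

Take $k=\lfloor\beta^2/s^2\rfloor$. Because $G$ is a contraction,

$$G^kx=(1-\theta s^2/\beta^2)^kx+O(s).$$

So the last coordinate of $G^kx$ tends to $\beta e^{-\theta}$, while $\|x\|\to\beta$ and $s\sqrt k\to\beta$. The norm $\|AG^kx\|$ is at least $s$ times the modulus of that coordinate. Hence

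$$\liminf_{s\downarrow0}\sqrt k\,\|AG^k\|\ge\beta/e>\mu_q/36.$$

Choose $s=\sqrt{h_n}$ with $n$ large and reverse the order of the rows. Lemma 2.1(c) gives the required lower bound. To supply the missing singular values, form the direct sum with columns of norms $\sqrt{h_{q+1}},\dots,\sqrt{h_{n-1}}$, each spread over sufficiently many new rows. This does not decrease $\|G^kA^t\|$. ∎

The bounds in (a) and (b) have exponents $3/2$ and $1$, and we do not determine the exact order of growth.

The construction also shows that the shuffle in Theorem 3.1 cannot be omitted. Take $q=2$, $h_1=h_2=h$, $\omega=2h/M$, and the three-column matrix $[B,\ sw]$ with $s$ small. For fixed $h$, the entries of $u_1$, $u_2$ and $w$ are $O(M^{-1/2})$, so $\ell(\alpha)=O(1/M)$ for all $\alpha$. Thus $\eta$ and $\kappa\Lambda$ tend to zero as $M\to\infty$. Yet one ordering has $\sup_k\gamma_k\ge h/36-1$, and $h$ is arbitrary.

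Together, the two theorems cover every matrix and every regularization parameter.

**THEOREM 3.3.** (a) *There is an absolute constant $C$ with the following property. Given $A$ and $\alpha>0$, let $k$ be an integer such that*

$$k\ge C\Lambda^2\,\frac{1+\|A\|^2\ell(\alpha)}\alpha,$$

*and take $\omega=1/(k\alpha)$. For a uniformly random ordering, used in every sweep, $\gamma_k\le C$ with probability at least $1-(n+p)^{-2}$.*

(b) *Let $A=[a\mathbf 1,\ sI]$ be the $m\times(m+1)$ matrix in which $\mathbf 1$ is a column of ones, $a,s>0$, $a^2+s^2=1$ and $s^2\le\alpha/4$. Use single rows as blocks. For every ordering, and all $k$ and $\omega\le1$ with $k\omega=1/\alpha$,*

$$\gamma_k\ge\frac16\left(\frac{\|A\|^2\ell(\alpha)}{k\alpha}\right)^{1/2}-2.$$

The Gram matrix in (b) is the one that Sun and Ye [19] used to show that cyclic coordinate descent can be slow.

*Proof.* (a) Let $c$ be the constant of Theorem 3.1, and take $k_0=k$. For large $C$ we have $\omega\Lambda^2\le c/2$ and $\kappa\Lambda^2\le1$. If $\ell\Lambda\le c/2$, then (3.4) applies. Otherwise $\|H\|=\kappa/\ell\le2/(c\Lambda)$. In that case $\mu\le\|H\|(1+\log n)\le4/c$, and Theorem 3.2(a) applies.

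(b) After scaling, $a^2+s^2=\omega$ and $ks^2\le\frac14$. We must prove that $\gamma_k\ge\sqrt\kappa/6-2$, where $\kappa=(ma^2+s^2)\ell$. This is trivial if $ma^2<1$, so let $ma^2\ge1$.

The eigenvalues of $AA^t$ are $ma^2+s^2$, once, and $s^2$. All diagonal entries of $AK^{-1}A^t$ are equal, so taking the trace gives $\ell\le1/m+ks^2$. Hence

$$\kappa\le2+2ks^2ma^2.\tag{3.15}$$

Any two orderings differ only by a permutation of the last $m$ unknowns. Therefore $\|G^kA^t\|=\|AG^k\|$, and we may use the natural order.

Write vectors as $(f,y)\in\mathbb R\times\mathbb R^m$, and let $v_i=(1-a^2)^{m-i}$. With zero data, step $i$ replaces $f$ by $(1-a^2)f-asy_i$, and no earlier step of that sweep changes $y_i$. So the vectors $(f^j,y^j)=G^j(0,v/\|v\|)$ satisfy

$$f^{j+1}=(1-a^2)^mf^j-as\,v^ty^j.$$

By Lemma 2.1(a), $G^j=I-A^tD_jA$. Thus $\|y^j-y^0\|\le2js^2\le\frac12$ for $j\le k$, and $v^ty^j\ge\|v\|/2$. It follows that every $f^j$ with $j\le k$ is nonpositive, and that $|f^k|\ge as\|v\|/2$. Moreover

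$$a^2\|v\|^2=\frac{1-(1-a^2)^{2m}}{2-a^2}\ge\frac{1-e^{-2}}2>\frac14.$$

Consequently $|f^k|\ge s/4$. Since $\|y^k\|\le1$,

$$\|AG^k\|\ge\|af^k\mathbf 1+sy^k\|\ge\tfrac14as\sqrt m-s.$$

Lemma 2.1(c) and (3.15) now give

$$\gamma_k\ge\tfrac14\sqrt{ks^2ma^2}-\tfrac32\ge\tfrac16\sqrt\kappa-2.\qquad∎$$

**EXAMPLE.** Consider periodic deconvolution on $m$ points. Let $A$ be circulant with unit rows, used as the blocks, and let its singular values be of order $\sqrt m\,j^{-\beta}$, with $\beta>\frac12$ fixed. To resolve about $J$ frequencies, $1\le J\le m$, one takes $\alpha=mJ^{-2\beta}$. The matrix $A(A^tA+\alpha I)^{-1}A^t$ is circulant, so

$$\ell(\alpha)=\frac1m\sum_j\frac{\sigma_j^2}{\sigma_j^2+\alpha},$$

which is of order $J/m$. By Theorem 3.3(a),

$$k=O\Big(1+\frac{J^{2\beta+1}\log^2m}m\Big)$$

shuffled sweeps, with $\omega=1/(k\alpha)$, give (1.5) with an absolute constant and with high probability. Landweber's method needs of the order of $J^{2\beta}$ steps to reach the same $\alpha$. In particular, a single shuffled sweep is equivalent up to constants to Tikhonov regularization whenever $J^{2\beta+1}$ is at most a sufficiently small multiple of $m/\log^2m$.
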